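\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\C{\mathbb{C}} \def\K{\mathbb{K}} \def\F{\mathbb{F}} \def\LL{\mathbb{L}}
\def\I{\mathcal{I}} \def\J{\mathcal{J}} \def\B{\mathcal{B}} \def\M{\mathcal{M}}
\def\OO{\mathcal{O}} \def\one{\mathbf{1}} \def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Cross interpolation of tensor networks with loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cross formula expresses the cores of a tensor train as rational functions of a few entries.
We ask which tensor networks have such a formula for generic data.
When each mode size is at least the product of the adjacent ranks, we prove that a rank--preserving formula exists if and only if the ranks along every cycle of the graph have greatest common divisor one.
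For such mode sizes, every rational formula for a tensor ring of constant rank $r$ returns rank at least $r^2$ on all but fewer than $r^2$ bonds, while a rectangular grid with horizontal ranks $r$ and vertical ranks $r+1$ is recovered with its own ranks.
For sufficiently large mode sizes, a generic network with $s$ parameters on any graph is determined by $s+1$ entries.
For rings made of an arc of rank $r$ and an arc of rank $r+1,$ with enough slices on each arc, we give an explicit formula which reads exactly $s$ entries and interpolates generic data on all of them.
\par {\it AMS:} 15A69, 15A23, 65D05, 16K20.
\end{abstract}

\section{Introduction}
An array with $d$ indices can be handled for large $d$ only through a model with few parameters.
Tensor networks provide such models: a small \emph{core} is placed at each vertex of a graph, and the cores are contracted along the edges.
A path gives the \emph{tensor train} (TT) format~\cite{tt}, a cycle gives the \emph{tensor ring}~\cite{ring}, and a grid gives the \emph{projected entangled pair states} (PEPS)~\cite{peps}.
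If the array is available only through its entries, the cores have to be computed from a small sample.

For trains this is done by \emph{cross interpolation}.
Oseledets and Tyrtyshnikov~\cite{ttcross} extended the skeleton decomposition of a matrix to a formula which builds the TT--cores from fibers of the tensor and inverses of small submatrices.
Savostyanov~\cite{sav} bounded its error for the maximum--volume choice of indices.
He also showed that with nested indices the formula reads exactly as many entries as the format has parameters, and reproduces these entries even if the tensor is not of low rank.
This \emph{interpolation property} is the basis of the greedy algorithms used in applications~\cite{sav,feynman}.
The error analysis was continued in~\cite{osinsky,qin}, and the method was carried over to trees in~\cite{ht}.

Much less is known for graphs with loops.
A ring can be cut and treated as a train, which squares the ranks.
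Sampling methods which keep the ring are proposed in~\cite{chain,khoo}.
The closest exact result is the algorithm of Chen, Chen and Zhang~\cite{ccz}, which recovers a ring with large mode sizes from a few entries by simultaneous diagonalization.
We are not aware of an analog of the cross formula, or of the interpolation property, for any network with a loop.
It is therefore natural to ask whether loops rule them out.

We show that the answer is arithmetic.
If each mode size is at least the product of the adjacent ranks, a rational formula for the cores of a generic network exists \emph{if and only if the ranks along every cycle have no common divisor larger than one}.
The condition fails for rings and PEPS of constant rank, and then no finite algorithm based on elimination and pivoting recovers the cores, even from all entries.
For a long ring whose ranks have greatest common divisor $m,$ we find the exact price: either an algebraic equation of degree $m,$ or a factor $m$ in almost all ranks.
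The condition holds for a grid with ranks $r$ and $r+1$ in the two directions, so a large number of loops is no obstacle in itself.
For a family of rings with ranks $r$ and $r+1,$ which includes rings with mode size two, we obtain the full counterpart of the interpolation theorem of~\cite{sav}.

Several ideas come from other areas.
The matrix algebra attached to a bond is taken from the uniqueness theorem of Moln\'ar et al.~\cite{molnar}.
Coprimality is known to govern the existence of universal families of quiver representations~\cite{king,reineke}, and our obstruction is of the same kind.
It goes back to the division algebra of generic matrices of Amitsur and Procesi~\cite{procesi}, and resembles the projective symmetry of the bonds of a spin chain~\cite{pollmann}.
The ring formula uses Kronecker's normal form of a matrix pencil~\cite{gantmacher}.

Sec.~\ref{sec:def} fixes the notation and defines a cross formula.
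Sec.~\ref{sec:graph} constructs one on an arbitrary graph.
Sec.~\ref{sec:obs} contains the lower bounds and the criterion.
In Sec.~\ref{sec:count} the sample is reduced to the number of parameters plus one.
The interpolation formula for rings and its accuracy are the subject of Sec.~\ref{sec:ring}.

\section{Notation, definitions and preliminaries}\label{sec:def}
Let $G=(V,E)$ be a connected simple graph with $d\geq3$ vertices.
A \emph{format} assigns a mode size $n_v$ to each vertex and a rank $r_e\geq2$ to each edge, or \emph{bond}.
We put
$$
R_v=\prod_{e\ni v}r_e,\qquad R=\max_v R_v,\qquad n=\max_v n_v.
$$
The core $X^{(v)}$ is an $n_v\times R_v$ matrix, and its rows are called \emph{slices}.
The cores define the tensor $A=\Phi(X)$ with entries
\begin{equation}\label{eq:net}
A(i_1,\ldots,i_d)=\sum_{(s_e)_{e\in E}}\ \prod_{v\in V}X^{(v)}\bigl(i_v,(s_e)_{e\ni v}\bigr),\qquad s_e=1,\ldots,r_e.
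\end{equation}
Each entry is a multilinear function of $d$ slices, one from each vertex.
On a ring we view the slices as $r_{k-1}\times r_k$ matrices, $r_0=r_d,$ and write
$$
A(i_1,\ldots,i_d)=\tr X^{(1)}(i_1)\cdots X^{(d)}(i_d).
$$

We work over $\C,$ and \emph{generic} means outside a proper algebraic subset.
To handle generic cores, we regard their entries as independent variables.
Let $\Omega=\C(X)$ be the field of rational functions of these variables and $\bar\Omega$ its algebraic closure.
Let $\K=\C(A)\subset\Omega$ be the subfield generated by the entries of $A=\Phi(X).$
The \emph{number of parameters} $s$ is the transcendence degree of $\K,$ i.e., the dimension of the format.

A \emph{gauge transformation} inserts $g_eg_e^{-1}$ on each bond and absorbs the two factors in the adjacent cores.
We call a format \emph{injective} if $n_v\geq R_v$ for all $v.$
In this case generic cores are determined by the tensor up to gauge~\cite[Thm.~2]{molnar}, and (cf.~\cite{dim})
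\begin{equation}\label{eq:s}
s=\sum_v n_vR_v-\sum_e r_e^2+(|E|-d+1).
\end{equation}

A \emph{cross formula with ranks $r'_e\geq1$} is a collection of cores $Y$ on $G$ with these ranks and with entries in $\K,$ such that $\Phi(Y)=A.$
It \emph{uses the set $S$} if $Y$ is a rational function of the entries $A(i),$ $i\in S.$
It \emph{preserves the ranks} if $r'_e=r_e$ for all $e.$
More generally, a rank--preserving solution of $\Phi(Y)=A$ over an extension $\LL\supset\K$ of degree $N$ is an \emph{algebraic formula of degree $N.$}
Solving one polynomial equation of degree $m,$ e.g. an eigenvalue problem of size $m,$ multiplies the degree by at most $m.$

\begin{remark}\label{rem:alg}
The definition covers adaptive pivoting.
Suppose an algorithm uses arithmetic operations and comparisons, and returns exact cores with prescribed ranks after finitely many steps, for a set of real $X$ of positive measure.
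It has countably many execution paths, so one path is followed on a set of positive measure.
On this path $Y$ is a fixed rational function of $A,$ and hence $\Phi(Y)=A$ holds identically.
Note also that a quasioptimality estimate with \emph{any} finite coefficient forces exactness on the format.
The lower bounds below therefore apply to all quasioptimal algorithms of this kind.
\end{remark}

In an injective format we call the slices with $i_v\in\I_v=\{1,\ldots,R_v\}$ \emph{basic}.
They form invertible matrices $X^{(v)}_\Box$ and generate a subtensor $A_\Box.$
The unfolding of $A_\Box$ which separates $i_v$ from the other indices has rank $R_v.$
Indeed, if all $X^{(u)}_\Box$ are identity matrices, it contains an identity submatrix.
We denote the $R_v$ columns of this submatrix by $\J_v.$
For generic cores
\begin{equation}\label{eq:fib}
X^{(v)}=C_vX^{(v)}_\Box,\qquad C_v=A(\,\cdot\,,\J_v)\left[A(\I_v,\J_v)\right]^{-1}.
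\end{equation}
Thus $A=(\bigotimes_v C_v)A_\Box,$ and it is sufficient to decompose $A_\Box.$

\section{Cross formula on an arbitrary graph}\label{sec:graph}
In this section the format is injective.
For an edge $e=\{u,w\}$ and a basic multi--index $j$ of the other vertices, let $A_j=[A_\Box(i_u,i_w,j)].$
Consider the linear system
\begin{equation}\label{eq:bond}
PA_j=A_jQ^T\qquad\mbox{for all } j
\end{equation}
for square matrices $P$ and $Q.$
The following lemma is a form of the argument in~\cite[Lemma~1]{molnar}.
In its Kronecker products the bond $e$ is written first.

\begin{lemma}\label{lem:bond}
Let $\Phi(Y)=A,$ where $Y$ has ranks $r_e$ and entries in a field $\LL\supset\K.$
Then all $Y^{(v)}_\Box$ are invertible, and the solutions of~\eqref{eq:bond} over $\LL$ are
\begin{equation}\label{eq:PQ}
P=Y^{(u)}_\Box(M\otimes I)\bigl(Y^{(u)}_\Box\bigr)^{-1},\qquad
Q=Y^{(w)}_\Box(M^T\otimes I)\bigl(Y^{(w)}_\Box\bigr)^{-1},\qquad M\in\LL^{r_e\times r_e}.
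\end{equation}
It is sufficient to impose~\eqref{eq:bond} for $R_uR_w/r_e^2$ fixed values of $j.$
\end{lemma}
\begin{proof}
The unfolding of $A_\Box$ at $v$ has rank $R_v$ and factors through $Y^{(v)}_\Box,$ so this matrix is invertible.
We have $A_j=Y^{(u)}_\Box(I_{r_e}\otimes W_j)(Y^{(w)}_\Box)^T,$ where $W_j$ is the contraction of the other slices.
Every edge at $u$ or $w,$ except $e,$ ends outside $\{u,w\}.$
Hence for identity cores all matrix units occur among the $W_j.$
Invertible cores at the other vertices do not change the span of the $W_j.$
For the generic cores $X,$ the values of $j$ which gave the matrix units still give a basis.

After conjugation by the two cores, \eqref{eq:bond} becomes $P'(I\otimes W)=(I\otimes W)Q'^T$ for all $W.$
Blockwise this reads $P'_{ab}W=W(Q'^T)_{ab}.$
Both blocks are then the same multiple $M_{ab}$ of the identity.
\end{proof}

Let $\B_{u,e}$ and $\B_{w,e}$ be the sets of all $P$ and all $Q$ which solve~\eqref{eq:bond} over $\K.$
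A basis of solutions of a linear system remains a basis over any larger field.
By Lemma~\ref{lem:bond} with $Y=X,$ these \emph{bond algebras} have dimension $r_e^2$ and become full matrix algebras over $\Omega.$
The map $P\mapsto Q$ reverses products, and the algebras of different bonds at one vertex commute.

A \emph{representation of multiplicity $\mu$} of the bond $e$ is a unital $\K$--algebra homomorphism $\rho_{u,e}$ from $\B_{u,e}$ to matrices of size $\mu r_e$ over $\K.$
At the other end we put $\rho_{w,e}(Q)=\rho_{u,e}(P)^T.$
Over $\bar\Omega$ every such representation has the form
\begin{equation}\label{eq:rep}
\rho_{u,e}(P)=g_e(M\otimes I_\mu)g_e^{-1},
\end{equation}
where $M$ is given by~\eqref{eq:PQ} with $Y=X.$
Left multiplication of $\B_{u,e}$ on itself has multiplicity $r_e.$
We can reduce the multiplicity by linear algebra.

\begin{lemma}\label{lem:ops}
The following representations are obtained by solving linear systems over $\K.$
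\begin{enumerate}
\item From representations of multiplicities $\mu_f$ of all bonds $f\ne e$ at an end $v$ of $e,$ a representation of $e$ of multiplicity $\prod_f\mu_f.$
\item From representations of $e$ of multiplicities $\mu'$ and $\mu'',$ one of multiplicity $\gcd(\mu',\mu'').$
\end{enumerate}
\end{lemma}
\begin{proof}
1. Consider the matrices $Z$ of size $R_v\times\prod_f\mu_fr_f$ such that $PZ=Z\rho_{v,f}(P)$ for all $f\neq e$ at $v$ and all $P\in\B_{v,f}.$
Here $\rho_{v,f}(P)$ acts on the factor $f$ of the column index.
Over $\bar\Omega,$ in the bases given by~\eqref{eq:PQ} and~\eqref{eq:rep}, the solutions are $(\bigotimes_f I_{r_f})\otimes Z'$ with arbitrary $Z'$ of size $r_e\times\prod_f\mu_f.$
The solution space thus has dimension $r_e\prod_f\mu_f.$
The algebra $\B_{v,e}$ acts on it by left multiplication.

2. Let $\mu'>\mu''.$
Over $\bar\Omega$ the maps which intertwine the first representation with the second are $I_{r_e}\otimes Z'$ with arbitrary $Z'$ of size $\mu''\times\mu'.$
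A combination of a $\K$--basis of these maps with generic complex coefficients is therefore surjective.
Its kernel is a representation of multiplicity $\mu'-\mu'',$ and Euclid's algorithm completes the proof.
\end{proof}

Starting from $\mu_e=r_e,$ we apply the updates
\begin{equation}\label{eq:upd}
\mu_e\leftarrow\gcd\Bigl(\mu_e,\prod_{f\ni v,\ f\ne e}\mu_f\Bigr),\qquad v\in e,
\end{equation}
until none of them changes anything.
The resulting procedure is Alg.~\ref{alg:graph}.

\begin{algorithm}[t]
\caption{Cross formula for an injective format}\label{alg:graph}
\begin{algorithmic}[1]
\REQUIRE Access to the entries of a generic network $A$
\ENSURE Cores $Y$ with ranks $\mu_er_e$ such that $\Phi(Y)=A$
\STATE Find the bond algebras from~\eqref{eq:bond} and represent them by left multiplication
\STATE Reduce the multiplicities by~\eqref{eq:upd}, using Lemma~\ref{lem:ops}
\STATE For each $v$ take a generic solution $Z_v,$ of size $R_v\times\prod_{e\ni v}\mu_er_e,$ of the system $PZ_v=Z_v\rho_{v,e}(P),$ $P\in\B_{v,e},$ $e\ni v$
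\STATE Put $Y^{(v)}=C_vZ_v$ and rescale one core to match one sampled entry of $A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For an injective format, Alg.~\ref{alg:graph} is a cross formula with ranks $\mu_er_e\leq r_e^2.$
It uses at most $\sum_vn_vR_v+|E|R^4$ entries.
It takes $dnR^{\OO(1)}$ arithmetic operations, plus the evaluation of one entry of the resulting network.
For any spanning tree of $G$ there is also an algebraic formula of degree at most $\prod\mu_e,$ where the product is over the edges outside the tree.
\end{theorem}
\begin{proof}
By~\eqref{eq:PQ} and~\eqref{eq:rep}, the solutions in line 3 over $\bar\Omega$ are
$$
Z_v=\bigl(X^{(v)}_\Box\otimes z_v\bigr)\bigotimes_{e\ni v}h_{v,e}.
$$
Here $z_v$ is an arbitrary row of length $\prod_{e\ni v}\mu_e,$ the two indices of each bond are grouped together, and $h_{u,e}=g_e^{-1},$ $h_{w,e}=g_e^T.$
The factors $h$ cancel in the contraction.
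Hence $\Phi(Z)=cA_\Box,$ where the scalar $c$ is the contraction of the rows $z_v$ on $G$ with ranks $\mu_e.$
This is a nonzero multilinear form of the $z_v.$
Therefore $c\neq0$ when each $Z_v$ is a combination of a $\K$--basis of solutions with generic complex coefficients.
One entry of $\Phi(Z)$ gives $c,$ and~\eqref{eq:fib} shows that $\Phi(Y)=A.$

Line 1 reads at most $R^4$ entries for each bond, and~\eqref{eq:fib} reads $n_vR_v$ entries for each vertex.
An effective update at least halves $\mu_e,$ so there are at most $\sum_e\log_2r_e\leq d\log_2R$ of them.
All linear systems have size $R^{\OO(1)},$ which gives the operation count.

For the last statement take an edge $e$ outside the tree.
By~\eqref{eq:rep}, a generic matrix over $\K$ which commutes with its representation has minimal polynomial of degree $\mu_e,$ and each of its eigenspaces is a representation of multiplicity one.
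Adjoin one eigenvalue for every such edge.
Over the extended field, updates~\eqref{eq:upd} applied from the leaves of the tree reduce all other multiplicities to one.
Lines 3 and 4 then apply without change.
\end{proof}

The evaluation of one entry is cheap on a ring but can be expensive on a large grid.
Without it the algorithm returns $A$ up to a scalar factor.

\section{Cycles whose ranks have a common divisor}\label{sec:obs}
Let $\mathcal{C}_1,\ldots,\mathcal{C}_q$ be edge--disjoint oriented cycles of $G,$ and let $m_l$ divide all ranks on $\mathcal{C}_l.$
We construct a finite group of gauge transformations, which no function of $A$ can distinguish.

Let $\Theta_l$ be the diagonal matrix of the consecutive powers of $\exp(2\pi\mathrm{i}/m_l),$ and let $\Sigma_l$ be the cyclic shift, both of size $m_l.$
These two matrices commute up to a scalar.
Put
$$
\Gamma=\prod_l(\mathbb{Z}/m_l)^2,\qquad m=\prod_lm_l,\qquad
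T_\gamma=\bigotimes_l\Theta_l^{a_l}\Sigma_l^{b_l}\quad\mbox{for }\gamma=(a_l,b_l)_l\in\Gamma.
$$
Let $\gamma$ act on the cores by the gauge transformation with $g_e=I_{r_e/m_l}\otimes\Theta_l^{a_l}\Sigma_l^{b_l}$ on $\mathcal{C}_l,$ and $g_e=I$ elsewhere.
Each vertex of $\mathcal{C}_l$ absorbs $g_e$ on the outgoing bond and an inverse on the incoming bond.
The scalar commutators cancel, so we have a linear action of $\Gamma$ on the cores, and hence on $\Omega.$
Its field of invariants $\F$ contains $\K.$
Consider the $\F$--algebra
$$
D=\{M\in\Omega^{m\times m}:\ \gamma(M)=T_\gamma^{-1}MT_\gamma\ \mbox{ for all }\gamma\in\Gamma\},
$$
where $\gamma$ is applied entrywise.

\begin{lemma}\label{lem:div}
$D$ is a division algebra.
\end{lemma}
\begin{proof}
Since $\Gamma$ is finite and abelian, after a linear change we may assume that each variable is an eigenvector of $\Gamma.$
Let $0\neq M\in D.$
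We multiply $M$ by the product of all $\Gamma$--images of a common denominator, and so assume that it is a polynomial.
The coefficient of each monomial is then a joint eigenvector of the conjugations by $T_\gamma.$
The $m^2$ matrices $T_\gamma$ form a basis of such eigenvectors with pairwise different characters.
Every nonzero coefficient is therefore a multiple of some $T_\gamma,$ and is invertible.
In particular the lexicographically leading coefficient is invertible, so $\det M\ne0.$
Clearly $M^{-1}\in D.$
\end{proof}

We call a block matrix \emph{covariant} if its $m\times m$ blocks belong to $D.$
If some covariant matrices form an $\Omega$--basis of all matrices of their size, they form an $\F$--basis of the covariant ones.
Indeed, the coordinates of a covariant matrix in such a basis are invariant.

\begin{theorem}\label{thm:deg}
For an injective format, the degree of every algebraic formula is divisible by $m_1\cdots m_q.$
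\end{theorem}
\begin{proof}
Choose an edge $e_l$ of $\mathcal{C}_l$ with tail $u_l.$
Put $\B=\bigotimes_l\B_{u_l,e_l}$ and $t=\prod_lr_{e_l}.$
In~\eqref{eq:PQ} with $Y=X,$ a matrix $P$ over $\K$ is fixed by $\gamma,$ while $X_\Box^{(u)}$ is multiplied on the right by $g_e\otimes g'$ for some $g'.$
It follows that $\gamma(M)=g_e^{-1}Mg_e.$
After reordering the Kronecker factors, a $\K$--basis of $\B$ thus becomes an $\Omega$--basis of $\Omega^{t\times t}$ which consists of covariant matrices.
Therefore
$$
\B\otimes_\K\F\cong D^{(t/m)\times(t/m)},\qquad\dim_\F D=m^2.
$$
By Lemma~\ref{lem:div}, every finite--dimensional module over this algebra is a sum of copies of $D^{t/m}.$
Its dimension over $\F$ is divisible by $tm.$

Suppose that cores exist over an extension $\LL$ of degree $N.$
By Lemma~\ref{lem:bond}, $\B$ acts on $\LL^t,$ which has dimension $Nt$ over $\K.$
Extending the scalars from $\K$ to $\F,$ we find that $tm$ divides $Nt.$
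\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
An injective format has a rank--preserving cross formula if and only if the ranks along every cycle of $G$ have greatest common divisor one.
In this case Alg.~\ref{alg:graph} is such a formula.
\end{theorem}
\begin{proof}
Necessity is Thm.~\ref{thm:deg} with one cycle and $N=1.$
Conversely, let a prime divide some $\mu_e$ after the updates~\eqref{eq:upd} have stopped.
Then at each end of $e$ it divides the multiplicity of another bond.
The bonds whose multiplicities it divides therefore contain a cycle.
Since $\mu_f$ divides $r_f,$ the prime divides all ranks on this cycle.
If there is no such cycle, all $\mu_e=1$ and Thm.~\ref{thm:upper} applies.
\end{proof}

For example, take an injective format on the $L\times L$ grid, which has $\ell=(L-1)^2$ cells.
Each cycle contains a horizontal and a vertical bond.
Horizontal ranks $r$ and vertical ranks $r+1$ thus admit a rank--preserving formula.
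For constant rank $r,$ the cells of one checkerboard color are edge--disjoint, and the least degree lies between $r^{\lceil\ell/2\rceil}$ and $r^\ell.$
Hence $\ell$ equations of degree at most $r$ are sufficient, and at least $\ell/2$ are necessary.
On a ring the updates stop at $\mu_e=\gcd(r_1,\ldots,r_d),$ and the least degree is exactly this number.

\begin{remark}
The existence criterion extends to smaller mode sizes, provided that a generic fiber of $\Phi$ is a single orbit, with trivial stabilizer, of the group $H$ of gauge transformations of the cores.
Injective formats have this property.
For any such format $\K=\Omega^H$~\cite[\S2]{pv}, and a rank--preserving formula is a $\K$--point of the generic $H$--torsor.
This torsor is versal~\cite[Part~I, \S5]{gms}, so it has a point if and only if all $H$--torsors over all fields containing $\C$ have one.
The last condition depends only on $H,$ and $H$ does not depend on the mode sizes.
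This argument gives no operation count.
\end{remark}

One might hope to avoid the obstruction by a slight increase of the output ranks.
On a long ring this fails, and the ranks in Thm.~\ref{thm:upper} are optimal on almost all bonds.

\begin{theorem}\label{thm:ranks}
Consider an injective ring format with $m=\gcd(r_1,\ldots,r_d).$
For every cross formula with ranks $r'_k,$ fewer than $m\max_kr_k$ bonds satisfy $r'_k<mr_k.$
\end{theorem}
\begin{proof}
We use the construction above with the ring as the only cycle.
The basic slices at the vertex $k$ are covariant and form an $\Omega$--basis of the $r_{k-1}\times r_k$ matrices.
Hence they form an $\F$--basis of $\M_k=D^{(r_{k-1}/m)\times(r_k/m)},$ and $\dim_\F D=m^2.$
Define $\F$--linear maps $\varphi_k:\M_k\to\F^{r'_{k-1}\times r'_k}$ by $\varphi_k(X^{(k)}(i))=Y^{(k)}(i),$ $i\in\I_k.$
By multilinearity,
\begin{equation}\label{eq:tr}
\tr\varphi_1(x_1)\cdots\varphi_d(x_d)=\tr x_1\cdots x_d\qquad\mbox{for all }x_k\in\M_k.
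\end{equation}

Call a bond \emph{short} if $r'_k<mr_k.$
Suppose the statement is false, and rotate the ring so that the bond $0$ is short.
Then at least $r'_0$ of the bonds $1,\ldots,d-1$ are short.
We choose $x_1,\ldots,x_{d-1}$ in turn, keeping their product nonzero.

At step $k$ let $y$ be a nonzero block row of $x_1\cdots x_{k-1},$ where the empty product is the identity.
By Lemma~\ref{lem:div}, the map $x\mapsto yx$ takes $\M_k$ onto $D^{1\times(r_k/m)},$ so it has rank $mr_k$ over $\F.$
Suppose that the bond $k$ is short and that $\varphi_1(x_1)\cdots\varphi_{k-1}(x_{k-1})$ has a nonzero row $z.$
The map $x\mapsto z\varphi_k(x)$ has rank at most $r'_k<mr_k.$
We can therefore choose $x_k$ such that
$$
z\varphi_k(x_k)=0,\qquad yx_k\neq0.
$$
This strictly decreases the rank of the product of the matrices $\varphi_j(x_j).$
In all other cases we take any $x_k$ with $yx_k\ne0.$

The rank starts from $r'_0,$ so $\varphi_1(x_1)\cdots\varphi_{d-1}(x_{d-1})=0,$ while $x_1\cdots x_{d-1}\ne0.$
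Since $\M_d$ spans all matrices over $\Omega,$ some $x_d$ makes the right hand side of~\eqref{eq:tr} nonzero.
This is a contradiction.
\end{proof}

For constant rank $r$ and $d\gg r^2,$ every rational method thus returns at least about $dnr^4$ numbers for a tensor with about $dnr^2$ parameters.
This is what TT--cross achieves by cutting the ring.

\section{The number of entries}\label{sec:count}
No formula can use fewer than $s$ entries.
For large mode sizes one more is always enough, whatever the graph and the ranks.

\begin{theorem}\label{thm:count}
If $n_v\geq R^3$ for all $v,$ then $\K$ is generated by at most $s+1$ entries.
Every entry of a generic network is thus a rational function of these entries, and every cross formula can be rewritten to use only them.
\end{theorem}
\begin{proof}
\emph{The first $s$ entries.}
Let $\K_0=\C(A_\Box).$
Choose a transcendence basis of $\K_0$ among the entries of $A_\Box,$ and let $\K_1$ be the field it generates.
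The extension $\K_0\supset\K_1$ is finite.

We introduce the non--basic slices one at a time.
For a new slice $x$ at $v$ we sample $R_v$ entries which involve only $x$ and earlier slices, and which are independent linear functionals of $x.$
The positions $\J_v$ are always a possible choice, which we call \emph{standard}.
Denote the values of all these entries by $a.$
Each step is an invertible linear change of the new variables, so the $a$ are algebraically independent over $\K_0.$
The coordinates of $x$ with respect to the basic slices solve a linear system whose matrix consists of entries involving only earlier slices.
By induction $\K=\K_0(a),$ and exactly $s$ entries are sampled.
We now arrange them so that one further entry generates $\K$ over $\K_1(a).$

\emph{A switch.}
First introduce $R_v$ \emph{auxiliary} slices at each $v$ in the standard way.
Let $\J'_v$ be the copy of $\J_v$ in which the basic slices are replaced by the auxiliary ones.
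Take a vertex $v,$ a neighbor $w,$ and two different non--auxiliary slices $x,x'$ at $v$ which are already present.
For $t=1,\ldots,R_v,$ let $f_t(\cdot,\cdot)$ be the bilinear form of the slices at $v$ and $w$ obtained by fixing all other slices as in the $t$--th element of $\J'_v.$
Its matrix is $I_{r_{vw}}\otimes W$ with $W\ne0,$ so its rank is at least two.
The functionals $f_t(x,\cdot)$ and $f_t(x',\cdot)$ are therefore independent.

For each $t$ introduce a slice $y_t$ at $w.$
Sample $b_t=f_t(x,y_t),$ $b'_t=f_t(x',y_t),$ and $R_w-2$ positions from $\J'_w$ which complete these two functionals to a basis.
Then introduce a slice $z$ at $v$ and sample $c_t=f_t(z,y_t)$ for all $t.$
The functionals $f_t(\cdot,y_t)$ are independent, because they become those of $\J'_v$ when the $y_t$ are set equal to suitable auxiliary slices.
We call $z$ a \emph{switch} between $x$ and $x'.$
The substitution $c_t:=b_t$ for all $t$ gives $z=x,$ and the substitution $c_t:=b'_t$ gives $z=x'.$

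\emph{The last entry.}
At each $v$ let $z_1$ be the first basic slice, and let $z_l$ be a switch between $z_{l-1}$ and the $l$--th basic slice, $l=2,\ldots,R_v.$
A vertex has at most $\log_2R\leq R-1$ neighbors.
The construction thus needs at most $3R+R(R-1)^2\leq R^3$ slices per vertex.
The remaining slices are introduced in the standard way.
Let $\theta\in\K_0(a)$ be the entry formed by the slices $z_{R_v},$ $v\in V.$

For any basic multi--index $i$ we can set the switches so that each $z_{R_v}$ becomes the basic slice $i_v.$
This only replaces some of the variables $a$ by others.
After the replacement, the two inputs of each switch are different basic slices, and all slices except the switches remain algebraically independent.
The determinants of our linear systems therefore remain nonzero.
The substitution is thus defined at $\theta,$ and it takes $\theta$ to $A(i).$

An embedding of $\K_0$ in an algebraic closure, identical on $\K_1,$ acts on $\K_0(a)$ through the coefficients and commutes with these substitutions.
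If two such embeddings agree on $\theta,$ they agree on all entries of $A_\Box$ and coincide.
Hence $\theta$ has $[\K_0:\K_1]=[\K:\K_1(a)]$ different conjugates over $\K_1(a),$ and $\K=\K_1(a,\theta).$
\end{proof}

The theorem does not bound the cost of the rewritten formula.
It also gives no interpolation property, since $s+1$ entries of a network satisfy an algebraic relation.
For a class of rings we can remove both drawbacks.

\section{The interpolation property for tensor rings}\label{sec:ring}
Consider a ring with mode sizes $n_k\geq2$ and ranks
\begin{equation}\label{eq:prof}
r_0=\ldots=r_{p-1}=r+1,\qquad r_p=\ldots=r_{d-1}=r,\qquad 1\leq p\leq d-2.
\end{equation}
We do not assume injectivity, but only that
\begin{equation}\label{eq:size}
\sum_{k\leq p}(n_k-1)\geq r^2+r-1,\qquad\sum_{p<k<d}(n_k-1)\geq r^2-1.
\end{equation}
For large mode sizes we can take $p=1,$ so that a single bond differs from the others.
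For $n_k=2$ the conditions can be met when $d\geq2r^2+r-1.$

We call the cores \emph{normal} if
$$
X^{(d)}(1)=M_1=[\,I_r\ \ 0\,],\qquad X^{(d)}(2)=M_2=[\,0\ \ I_r\,],\qquad X^{(k)}(1)=I\quad(k\ne p,d).
$$
Generic cores can be made normal by a gauge transformation.
Indeed, a generic pair of $r\times(r+1)$ matrices is equivalent to $(M_1,M_2)$ by Kronecker's theorem~\cite[Ch.~XII]{gantmacher}, which uses the bonds $d-1$ and $0.$
The bonds $1,\ldots,p-1$ and $d-2,\ldots,p,$ in this order, then turn the first slices into identities.
Since $2r(r+1)=r^2+(r+1)^2-1,$ the normal cores form an affine space of dimension
\begin{equation}\label{eq:sring}
s_0=\sum_kr_{k-1}n_kr_k-\sum_kr_k^2+1.
\end{equation}

Write $\alpha=(i_1,\ldots,i_p)$ and $\beta=(i_{p+1},\ldots,i_{d-1}).$
Let $U(\alpha)$ and $W(\beta)$ be the products of the corresponding slices, of sizes $(r+1)\times r$ and $r\times r.$
Then
$$
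A(\alpha,\beta,i_d)=\tr U(\alpha)W(\beta)X^{(d)}(i_d).
$$
Call a multi--index \emph{simple} if it differs from $\one=(1,\ldots,1)$ in at most one position.
By~\eqref{eq:size} we can choose a set $\I$ of $r(r+1)$ simple $\alpha$ and a set $\J$ of $r^2$ simple $\beta,$ both containing $\one.$
For generic normal cores $W(\one)=I,$ and all other matrices $U(\alpha),$ $\alpha\in\I,$ and $W(\beta),$ $\beta\in\J,$ are generic and independent of each other.
In particular, each of the two families is a basis of the matrices of its size.

The intersection submatrix of the skeleton decomposition is now replaced by the pair
$$
A_1=[A(\I,\J,1)],\qquad A_2=[A(\I,\J,2)].
$$

\begin{lemma}\label{lem:pencil}
For generic normal cores, the matrices $U(\alpha),$ $\alpha\in\I,$ and $W(\beta),$ $\beta\in\J,$ are rational functions of $A_1$ and $A_2.$
\end{lemma}
\begin{proof}
Number the rows and columns of $U(\alpha)$ and $W(\beta)$ from zero.
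Let the $\alpha$--th row of $U_a$ be the row $a$ of $U(\alpha),$ and let the $\beta$--th column of $W_b$ be the column $b$ of $W(\beta).$
Then
\begin{equation}\label{eq:pen}
A_1=\sum_{b=0}^{r-1}U_bW_b,\qquad A_2=\sum_{b=0}^{r-1}U_{b+1}W_b.
\end{equation}
The matrix $[U_0\ \ldots\ U_r]$ is invertible, and so is the matrix with block rows $W_0,\ldots,W_{r-1}.$
Denote the inverse of the latter by $[Z_0\ \ldots\ Z_{r-1}].$
Consider the system
\begin{equation}\label{eq:ker}
A_2z_{b-1}=A_1z_b,\qquad b=1,\ldots,r-1,\qquad z_0,\ldots,z_{r-1}\in\C^{r^2}.
\end{equation}
In terms of $\zeta_{b,a}=W_az_b$ it reads
$$
\zeta_{b,0}=0,\qquad\zeta_{b,a}=\zeta_{b-1,a-1},\qquad\zeta_{b-1,r-1}=0,\qquad a,b=1,\ldots,r-1.
$$
Hence $\zeta_{b,a}=\delta_{ab}\zeta,$ and the solutions are $z_b=Z_b\zeta$ with $\zeta\in\C^r.$
A basis of solutions gives all $Z_bg$ with one unknown invertible $g.$
By inversion we obtain $g^{-1}W(\beta),$ and the condition $W(\one)=I$ determines $g.$
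Finally, $U_b=A_1Z_b$ for $b<r$ and $U_r=A_2Z_{r-1}.$
\end{proof}

The other slices are found from square linear systems, as shown in Alg.~\ref{alg:ring}.
There $\I'\subset\I$ and $\J'\subset\J$ are any subsets with $r^2$ and $r$ elements.

\begin{algorithm}[t]
\caption{Cross interpolation for the tensor ring~\eqref{eq:prof}}\label{alg:ring}
\begin{algorithmic}[1]
\REQUIRE Access to the entries of a tensor $A$
\ENSURE Normal cores of the interpolant $\tilde A$
\STATE Compute $U(\alpha),$ $\alpha\in\I,$ and $W(\beta),$ $\beta\in\J,$ from $A_1$ and $A_2$ as in Lemma~\ref{lem:pencil}
\STATE For $i\geq3$ find $X^{(d)}(i)$ from $A(\I,\one,i)$
\STATE For simple $\beta\notin\J$ find $W(\beta)$ from $A(\I',\beta,1)$
\STATE For simple $\alpha\notin\I$ find $U(\alpha)$ from $A(\alpha,\J,1)$ and $A(\alpha,\J',2)$
\STATE For $k<p$ and $i\geq2$ complete $X^{(k)}(i)$ from $A(\alpha,\J',1)$ and $A(\alpha,\one,2),$ where $\alpha$ has $i_k=i,$ $i_p=2,$ and ones elsewhere
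\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ring}
Under~\eqref{eq:prof} and~\eqref{eq:size}, the ring has $s=s_0$ parameters, and Alg.~\ref{alg:ring} reads a fixed set $S$ of exactly $s$ entries.
It recovers a generic ring of this format in $\OO(dnr^4+r^9)$ operations.
For a tensor $A$ of any ranks whose values on $S$ are generic, it returns a ring $\tilde A$ of this format such that
$$
\tilde A(i)=A(i)\qquad\mbox{for all }i\in S.
$$
\end{theorem}
\begin{proof}
Let $A$ have generic normal cores.
We check that lines 2--5 solve nonsingular systems.
In line 2 the unknown matrix is paired, through the trace, with the basis $U(\alpha),$ $\alpha\in\I.$
In line 3 it is paired with the $r^2$ generic matrices $M_1U(\alpha),$ $\alpha\in\I'.$
In line 4 it is paired with $[W(\beta)\ \ 0],$ $\beta\in\J,$ and $[0\ \ W(\beta)],$ $\beta\in\J'.$
The first family spans the matrices with zero last column, and the last columns of the second family are independent.

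At this point we know all slices with $k\geq p,$ and the products $X^{(k)}(i)U(\one)$ for $k<p.$
Such a product determines $X^{(k)}(i)$ up to a term $y\nu,$ where the row $\nu\neq0$ satisfies $\nu U(\one)=0$ and the column $y\in\C^{r+1}$ is unknown.
The row $\xi=\nu X^{(p)}(2)$ is generic.
Line 5 gives the products of $y$ with the rows $[\xi W(\beta)\ \ 0],$ $\beta\in\J',$ and $[0\ \ \xi].$
These $r+1$ rows are independent.
All cores are thus recovered.

The entries read in different lines and for different slices are distinct.
Line 1 reads $2r^3(r+1)$ entries and determines the same number $(r^2+r)^2+r^4-r^2$ of unknowns.
All other systems are square, so $|S|=s_0.$

The map from the normal cores to the values on $S$ is a polynomial map between affine spaces of dimension $s_0.$
We have shown that the algorithm is its rational left inverse.
The image is therefore dense, and the algorithm is also a right inverse.
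This is the interpolation property, and it also gives $s=s_0.$
System~\eqref{eq:ker} has $r^3$ unknowns.
Each of lines 2--5 uses one matrix of size $\OO(r^2)$ for all slices, which gives the operation count.
\end{proof}

The step in the ranks is what makes this work: system~\eqref{eq:ker} has $r^3-r$ equations and $r^3$ unknowns, so it has $r$ independent solutions for \emph{any} data.
If the slices at the vertex $d$ were square, the corresponding pair $(A_1,A_2)$ would have multiple eigenvalues and could not be prescribed freely.

For $p=1$ every slice is computed from $A_1,$ $A_2$ and its own entries, so errors are not passed along the ring.
This gives a perturbation bound.
We write $|A|$ for the largest entry in modulus and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

\begin{theorem}\label{thm:acc}
In the setting of Thm.~\ref{thm:ring} let $p=1,$ and let $B=\Phi(X)$ for generic normal cores $X.$
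Suppose that each $n_k\times R_k$ matrix $X^{(k)}$ has $|X^{(k)}|\leq\kappa$ and a left inverse $L_k$ with $\|L_k\|_\infty\leq\kappa.$
There is a constant $C,$ which depends only on $r,$ $\kappa$ and the two matrices $B(\I,\J,1),$ $B(\I,\J,2),$ such that
$$
|A-B|\leq\eps\leq\frac1{Cd}\qquad\Rightarrow\qquad|A-\tilde A|\leq(1+Cd\,|B|)\,\eps.
$$
\end{theorem}
\begin{proof}
The output of line 1 is a smooth function of $(A_1,A_2)$ near the exact pair.
The matrices in lines 2--4 depend only on this output, and line 5 is absent.
The computed cores thus satisfy $|Y^{(k)}-X^{(k)}|\leq C_1\eps.$
Write $Y^{(k)}=(I+\Delta_k)X^{(k)}$ with $\Delta_k=(Y^{(k)}-X^{(k)})L_k,$ so that $\|\Delta_k\|_\infty\leq C_2\eps.$
Here $C_1$ and $C_2$ depend only on the stated quantities.
Since $\tilde A=\bigotimes_k(I+\Delta_k)B,$ for $C_2d\eps\leq1$ we have
$$
|\tilde A-B|\leq\bigl((1+C_2\eps)^d-1\bigr)|B|\leq2C_2d\eps|B|.\qedhere
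$$
\end{proof}

The coefficient is linear in $d$ only if $C$ and $|B|$ stay bounded.
The normal gauge involves long products of slices, so $\kappa$ can grow exponentially with $d.$

\section{Conclusions and future work}
For injective formats on any graph, a rank--preserving cross formula exists exactly when the ranks along every cycle have greatest common divisor one.
Trees satisfy this condition trivially.
Rings and PEPS of constant rank violate it, so their exact decomposition needs a non--rational step, such as an eigenvalue problem, or larger ranks.
With ranks $r$ and $r+1,$ suitably placed, linear algebra is sufficient.
On the rings of Sec.~\ref{sec:ring} it also gives interpolation on exactly as many entries as there are parameters.

Apart from Thm.~\ref{thm:acc}, our results concern generic data in exact arithmetic.
We have not proved a quasioptimality bound free of condition numbers, and the algorithms have not been tested numerically.
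A pivoting rule for the pair $(A_1,A_2),$ which would play the part of the maximum--volume principle, is the natural next step.
It is also open which formats allow $s$ entries instead of $s+1,$ and how much the ranks of a rational formula must grow on a grid of constant rank.

\end{document}
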